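# HOW FAR THE SUPERMODULAR DECOMPOSITION BOUND CAN BE TIGHTENED UNDER THE MEDIAN RULE OF PARTIAL OPTIMALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting a (max,+) problem into super- and submodular parts gives a convex relaxation that obeys a *median rule*. If an optimal relaxed solution puts more than half of its mass on one side of a threshold in some object, then some optimal labeling lies on that side. For a fixed number $K$ of ordered labels, we consider all convex relaxations that are at least as tight, obey this rule, and can be evaluated in polynomial time. Assuming P ≠ NP, we determine for every problem the best bound such a relaxation can guarantee when the problem may be padded with objects of zero weight. This bound is attained by a linear program. For $K=2$ it is the decomposition bound itself, that is, the roof dual. For $K\ge3$ it can be strictly tighter: on two objects with qualities in $[0,1]$ its worst gap is exactly $K-2$, while that of the decomposition is at least $\lfloor (K-1)^2/2\rfloor$.

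**Introduction.** Estimation in Markov random fields, quadratic 0–1 programming and many tasks of image analysis reduce to the NP-hard search for an optimal labeling of a graph. Convex relaxations bound the optimal quality from above, and a few of them also reveal a part of an optimal labeling. Many tighter relaxations are known, but the second property is usually lost in passing to them. We determine how much of this loss is unavoidable.

**Problem formulation.** Let $G=(T,E)$ be a graph, whose vertices we call objects. A labeling $x$ gives each object a label $x_t\in\{1,\dots,K\}$, where $K\ge2$ is fixed. A problem $q$ assigns weights to labels of objects and to pairs of labels of adjacent objects. The quality of $x$ is $q(x)=\langle q,f(x)\rangle$, where $f(x)$ indicates the labels and pairs used by $x$. Put $\Phi(q)=\max_x q(x)$.

The convex hull of the vectors $f(x)$ is $\mathrm{MARG}(G)$. Its standard relaxation $\mathrm{LOCAL2}(G)$ consists of the nonnegative vectors satisfying the normalization and marginalization equations.

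For two labels, the integral part of an optimal solution of LOCAL2 extends to an optimal labeling [2, 3]. Shekhovtsov [1] extended this to ordered labels on bipartite graphs. He bounded $\Phi(q)$ by decomposing $q$ into a supermodular and a submodular problem, and obtained intervals containing the optimal labels. The approach was developed for general graphs in [4, 5]. It is also observed in [1] that for $K>2$ the decomposition bound is inexact already on two objects, whereas LOCAL2 gives no partial optimality.

The closest optimality results concern relaxations of a prescribed form. Kolmogorov [6] proved that the roof dual dominates all bisubmodular relaxations of a quadratic binary problem, and submodular relaxations for ordered labels were studied in [7]. Rodríguez-Heck, Stickler, Walter and Weltge [8] showed that, under three structural conditions, the only persistent linear relaxations of the stable set problem are the edge relaxation and the exact one. They left open nonlinear relaxations and quadratic binary problems. The methods of [9, 10] establish partial optimality by a separate test, without requiring the relaxed solution to be persistent, and are outside our scope.

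We replace structural conditions by polynomial running time, and we use the form of partial optimality that half-integral relaxations provide. We define a *growth bound* and show that it is attainable (Theorem 1) and cannot be beaten unless P = NP (Theorem 2). We then compare it with the bound of [1] (Theorems 3 and 4). The last section treats weaker forms of partial optimality.

**Decomposition bound.** A *literal* is a function $[x_t\ge a]$ or $[x_t<a]$ with $2\le a\le K$. We write $\neg\ell=1-\ell$. Let $m$ satisfy the normalization and marginalization equations. For a sum $g$ of functions of single objects and adjacent pairs, $m(g)=\langle g,m\rangle$ is then well defined. We call it the mass of $g$.

Let $\mathrm{BIN}(G)$ be the set of such $m$ that have nonnegative node entries and satisfy $m(\ell\ell')\ge0$ for all literals $\ell,\ell'$ of adjacent objects. Applied to $\ell,\ell'$ and their negations, these inequalities read

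$$\max\{0,\;m(\ell)+m(\ell')-1\}\le m(\ell\ell')\le\min\{m(\ell),m(\ell')\}.\tag{1}$$

Put $\Phi_{\rm BIN}(q)=\max_{m\in \mathrm{BIN}(G)}m(q)$. We call $m$ *half-integral* if every literal has mass $0$, $\frac12$ or $1$. The following facts are known, and we recall the argument.

**Statement 1** ([1, 4, 5]). *The value $\Phi_{\rm BIN}(q)$ is attained at a half-integral point. On a bipartite graph it equals the supermodular decomposition bound of [1].*

*Proof.* Write $q$ as a sum of unary terms and terms $c_{\ell\ell'}\ell\ell'$, using the literals $[x_t\ge a]$. The masses of these literals and products are free coordinates for $m$. So it is optimal to take the upper end of (1) when $c_{\ell\ell'}\ge0$ and the lower end when $c_{\ell\ell'}\le0$. The resulting function of the literal masses has a maximum at a point determined by equations of the forms $\mu=\mu'$, $\mu+\mu'=1$, $\mu=0$ and $\mu=1$. Such a point is half-integral.

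Rounding all objects with one random threshold attains all upper ends of (1) at once. On a bipartite graph, reversing the order on one side attains all lower ends at once. Hence no decomposition gives a bound below $\Phi_{\rm BIN}$. Splitting by the sign of $c_{\ell\ell'}$ gives equality by [1, Theorem 3]. □

A *box* $B$ is a product of label intervals. Let $\pi_Bx$ be obtained from $x$ by moving each label to the nearest label of its interval. The *median box* of $m\in\mathrm{BIN}(G)$ consists of the labelings satisfying all literals of mass greater than $\frac12$. It is nonempty, and a literal holds on all of it exactly when its mass exceeds $\frac12$.

**Lemma 1.** *Let $m\in\mathrm{BIN}(G)$ have median box $B$, and let $x$ be any labeling. Then*

$$m+\varepsilon\,\big(f(x)-f(\pi_Bx)\big)\tag{2}$$

*belongs to $\mathrm{BIN}(G)$ for small $\varepsilon>0$. If $m$ is half-integral, we may take $\varepsilon=\frac12$.*

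*Proof.* The mass of $\ell\ell'$ decreases only if both literals hold at $\pi_Bx$ and one of them, say $\ell$, fails at $x$. Then $\ell$ holds on all of $B$, so $m(\ell)>\frac12$. Also $m(\ell')\ge\frac12$, since $\ell'$ holds somewhere on $B$. By (1), $m(\ell\ell')>0$, and $m(\ell\ell')\ge\frac12$ in the half-integral case.

A node entry decreases only at an end of a median interval. Such an entry is positive, and is at least $\frac12$ in the half-integral case. □

**Admissible relaxations.** Let $G_N$ be the complete bipartite graph with $N$ objects on each side. A *placement* of a problem on a bipartite graph $G$ is an embedding of $G$ in $G_N$, with all other weights set to zero.

**Definition 1.** *A sequence of compact convex sets $R_N$, with values $\Psi_N(q)=\max_{m\in R_N}m(q)$, is an* admissible relaxation *if the following hold.*

1. $\mathrm{MARG}(G_N)\subseteq R_N\subseteq\mathrm{BIN}(G_N)$.
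2. *(Median rule.) If $m$ is optimal for $q$ in $R_N$ and a literal $\ell$ has $m(\ell)>\frac12$, then some optimal labeling of $q$ satisfies $\ell$.*
3. *For rational $q$, the value $\Psi_N(q)$ can be computed to additive accuracy $\varepsilon$ in time polynomial in $N$, $1/\varepsilon$ and the size of $q$.*

The sets need not be polyhedral, symmetric, or related to each other for different $N$. Projections of linear and semidefinite programs are allowed.

BIN is admissible. Indeed, for an optimal $m$, Lemma 1 gives $q(x)\le q(\pi_Bx)$ for all $x$, so the median box contains an optimal labeling.

More generally, suppose that a relaxation has half-integral extreme points and is persistent in the usual sense, meaning that condition 2 holds for literals of mass $1$. Then it obeys the median rule, because a literal of mass above $\frac12$ at an optimal point has mass $1$ at some optimal extreme point.

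The bound that a relaxation *guarantees* for $q$ is

$$\Psi^*(q)=\sup\{\Psi_N(q'):\ N\ge1,\ q'\text{ is a placement of }q\text{ in }G_N\}.$$

Padding has to be allowed, since an admissible relaxation may be exact for all $N\le100$.

We use bipartite graphs in order to stay in the setting of [1]. The proofs also apply when $G_N$ is the complete graph and $G$ is arbitrary. In that case BIN is the relaxation of [4, 5].

**Growth bound.** We now collect the points produced from labelings by the step (2).

**Definition 2.** *Every $f(x)$ is a* growth point *with box $\{x\}$. If $p$ is a growth point with box $B$ and $x$ is any labeling, then*

$$p+\tfrac12\big(f(x)-f(\pi_Bx)\big)$$

*is a growth point, and its box is the smallest one containing $B$ and $x$. Let $\mathrm{GROW}(G)$ be the convex hull of the growth points, and put $\Phi_{\rm GROW}(q)=\max_{m\in\mathrm{GROW}(G)}m(q)$.*

A step either changes nothing or enlarges the box, so there are finitely many growth points. By induction, a growth point puts mass $\frac12$ on each end of each interval of its box, and mass $1$ if the ends coincide. Its box is therefore its median box, and Lemma 1 gives

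$$\mathrm{MARG}(G)\subseteq\mathrm{GROW}(G)\subseteq\mathrm{BIN}(G).$$

A step can be split by walking from $\pi_Bx$ to $x$, changing one label by one at a time. Each move is itself a step, and the contributions telescope. So every growth point has the form

$$p=f(z^0)+\tfrac12\sum_{j=1}^n\big(f(z^j)-f(\bar z^j)\big),\tag{3}$$

where step $j$ enlarges the current box by one label of one object, and $\bar z^j$ is the projection of $z^j$ on the box before that step.

**Lemma 2 (Uncrossing).** *Let $m\in\mathrm{GROW}(G)$ have median box $B$, and let $x$ be any labeling. Then (2) belongs to $\mathrm{GROW}(G)$ for small $\varepsilon>0$.*

*Proof.* Write $m=\sum_{i=1}^s\lambda_ip_i$, with $\lambda_i>0$ and growth points $p_i$ having boxes $B_i$. Choose the representation that maximizes $\sum_i\lambda_i|B_i|$.

Suppose that $B_1\cap B_2=\varnothing$. Choose $y\in B_1$ and $y'\in B_2$ with a common label wherever the two intervals meet, and with the two facing ends elsewhere. Then $\pi_{B_1}y'=y$ and $\pi_{B_2}y=y'$. Hence

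$$p_1+\tfrac12\big(f(y')-f(y)\big)\qquad\text{and}\qquad p_2+\tfrac12\big(f(y)-f(y')\big)$$

are growth points with sum $p_1+p_2$ and strictly larger boxes. Transferring weight $\min(\lambda_1,\lambda_2)$ to each of them contradicts the choice of the representation. So the boxes meet pairwise. Being products of intervals, they have a common point.

A literal that holds on all of $\bigcap_iB_i$ has mass $1$ in some $p_i$ and at least $\frac12$ in every $p_i$. Any other literal has mass at most $\frac12$ in every $p_i$. Thus $B=\bigcap_iB_i$.

Put $y^0=x$ and $y^i=\pi_{B_i}y^{i-1}$, so that $y^s=\pi_Bx$. For each $i$, transfer weight $2\varepsilon\le\lambda_i$ from $p_i$ to the growth point $p_i+\frac12\big(f(y^{i-1})-f(y^i)\big)$. The changes add up to $\varepsilon\big(f(x)-f(\pi_Bx)\big)$. □

**Theorem 1 (Attainability).** *Fix $r\ge2$. Let $R^r_N$ consist of the vectors whose restriction to every set $S$ of at most $r$ objects lies in $\mathrm{GROW}(G_N[S])$. This is an admissible relaxation, given by a linear program of size $O(N^r)$. On every placement of a problem $q$ with at most $r$ objects, its value is $\Phi_{\rm GROW}(q)$.*

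*Proof.* Conditions 1 and 3 are immediate, since $r$ and $K$ are fixed. Median boxes and the maps $\pi_B$ commute with restriction to $S$. By Lemma 2, the point (2) therefore stays in $R^r_N$ for small $\varepsilon>0$. For an optimal $m$ this gives $q(x)\le q(\pi_Bx)$ for all $x$, and the median rule follows.

Now let $q$ have at most $r$ objects. The constraint on its set of objects bounds the value by $\Phi_{\rm GROW}(q)$. Conversely, a growth point of $G$ extends to one of $G_N$ by fixing the labels of the other objects. Restrictions of growth points are growth points, so this extension lies in $R^r_N$. □

Intervals as in [1, Theorem 5] are also obtained. If $x$ is an optimal labeling and $m$ is optimal in $R^r_N$, then (2) is again optimal. Hence the smallest box containing the node supports of all optimal $m$ contains every optimal labeling.

**Ties.** An exact relaxation cannot give mass $\frac12$ to each of many mutually exclusive optimal alternatives. The next lemma shows that a polynomial one must do so, up to a bounded total error.

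The idea that excluding one of constantly many alternatives suffices to solve SAT comes from the theory of membership comparable sets [11, 12, 13]. We give a direct proof of the version we need.

**Lemma 3.** *Assume* P ≠ NP *and let $R_N$ be admissible. Let $q^1,\dots,q^n$ be rational problems on $G_{N_0}$, extended by zeros to $G_N$ for $N\ge N_0$. For each $j$, let $d^j$ be a sum of $r$ literals, each of which holds at some optimal labeling of $q^j$. Then there is an $N\ge N_0$ such that*

$$\Psi_N(q^j+d^j)\ge\Psi_N(q^j)+\frac r2-1\qquad\text{for all }j.\tag{4}$$

*Proof.* Suppose that for every $N\ge N_0$ some $j$ violates (4). We decide the satisfiability of a formula $\varphi$ with $\nu$ variables in polynomial time.

We maintain a set $C\subseteq\{0,1\}^\nu$, stored as a union of lexicographic intervals, that contains a solution of $\varphi$ if one exists. Initially $C=\{0,1\}^\nu$. While $|C|\ge r$, split $C$ into consecutive parts $C_1,\dots,C_r$ of nearly equal size. We show how to delete one part safely.

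For each $j$ make the following construction. Write $q=q^j$ and $d^j=\ell_1+\dots+\ell_r$. Let $x^i$ be an optimal labeling of $q$ on $G_{N_0}$ that satisfies $\ell_i$. We build an integer problem $h$, with $h(x)\ge0$ for all $x$, such that

> the restrictions to $G_{N_0}$ of the labelings with $h=0$ are exactly those $x^i$ for which $C_i$ contains a solution.

To do so, take a polynomial-size circuit of AND and NOT gates that computes, from an assignment $w$, the bits $\sigma_i=[w\in C_i\text{ and }\varphi(w)]$ and their disjunction $\sigma$. Represent each bit by the literal $[x_t\ge2]$ of a new object. Let $h$ be the sum of:

- the penalty $ab-2ac-2bc+3c$ of [14] for each gate $c=a\wedge b$;
- the term $1-\sigma$;
- the terms $\sigma_i[x_t\ne x^i_t]$ for all $i$ and all objects $t$ of $G_{N_0}$.

To make the graph bipartite, keep a copy of each bit on each side and form products across the sides. Penalize disagreement of the two copies by more than the total absolute weight of the other terms. The size and weights of $h$ are polynomial in the size of $\varphi$. Choose one polynomially bounded $N$ that accommodates $h$ for every $j$.

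Entries of vectors in BIN have absolute value at most $2$. So we can choose $\eta\in(0,1]$, with $1/\eta$ polynomially bounded, such that $|\eta\,m(h)|\le\frac14$ on $\mathrm{BIN}(G_N)$. Put $\varepsilon=\eta/(2r)$ and

$$\tilde q_i=q-\eta h+\varepsilon(\ell_1+\dots+\ell_i),\qquad\Delta_i=\Psi_N(\tilde q_i)-\Psi_N(\tilde q_{i-1}).$$

*A part with $\Delta_i<\varepsilon/2$ can be deleted.* Suppose that $C$ contains solutions and all of them lie in $C_i$. Under $\tilde q_{i-1}$, a labeling with $h=0$ has quality at least $\Phi(q)$. Any other labeling has quality at most $\Phi(q)-\eta+r\varepsilon<\Phi(q)$. So all optimal labelings of $\tilde q_{i-1}$ restrict to $x^i$ and satisfy $\ell_i$. By the median rule, an optimal $m$ has $m(\neg\ell_i)\le\frac12$. Evaluating $\tilde q_i$ at this $m$ gives $\Delta_i\ge\varepsilon/2$.

*Such a part can be found.* For a $j$ violating (4) we have

$$\Psi_N(\tilde q_0+d^j)-\Psi_N(\tilde q_0)<\frac{r-1}{2}.$$

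Since $\Psi_N$ is convex, $\sum_i\Delta_i<\varepsilon(r-1)/2$. So some $\Delta_i$ is less than $\varepsilon/2-\varepsilon/(2r)$. Computing all the values, for all $j$, to accuracy $\varepsilon/(10r)$, we find a $\Delta_i$ that is certainly less than $\varepsilon/2$.

A deletion removes at least a fraction $1/(2r)$ of $C$ and adds at most one interval. After $O(\nu)$ rounds fewer than $r$ candidates remain, and we test them directly. Hence P = NP, a contradiction. □

**Lower bound.** We now force an admissible relaxation to reproduce the steps of (3) one after another.

**Theorem 2 (Optimality of the growth bound).** *Assume* P ≠ NP. *For every admissible relaxation and every problem $q$ on a bipartite graph $G$,*

$$\Psi^*(q)\ge\Phi_{\rm GROW}(q).$$

*Proof.* Fix a growth point $p$ in the form (3). We may assume $n\ge1$, since MARG is contained in the relaxation. It suffices to find points of the sets $R_N$ whose restrictions to copies of $G$ come arbitrarily close to $p$.

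*1. A description of $p$.* Call a literal *outward* if it fails at $z^0$. A vector in $\mathrm{BIN}(G)$ is an affine function of the masses of the outward literals and of their products on adjacent objects.

Let $\ell_j$ be the outward literal that holds at $z^j$ and fails at $\bar z^j$. These two labelings agree on the other outward literals. Only $\ell_1,\dots,\ell_j$ can hold at either of them. Therefore (3) gives

$$p(\ell_j)=\tfrac12,\qquad p(\ell_i\ell_j)=\tfrac12\,\ell_i(z^j)\quad(i<j).\tag{5}$$

All other outward literals, and all products involving them, have mass $0$. Define

$$U=\sum_{i<j}\ell_j\cdot[\ell_i\ne\ell_i(z^j)]+\sum_{\ell\ \text{outward},\ \ell\notin\{\ell_1,\dots,\ell_n\}}\ell ,$$

where the first sum runs over literals of adjacent objects. Each term of $U$ is nonnegative on BIN. Put

$$A=1+\max_xU(x),\qquad W=(A+1)n+1.$$

*2. The construction.* Take $L$ disjoint copies of $G$, indexed by $e=1,\dots,L$. A superscript $e$ denotes a function on copy $e$. Add bits $u_0,\dots,u_L$ and $c_j^e$ for $1\le j\le n$, each being the literal $[x_t\ge2]$ of a new object. Let $Y$ be the list of symbols $\ell_1,c_1,\dots,\ell_n,c_n$.

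For literals $a,b$ on opposite sides, let $v(a\to b)=a\cdot\neg b$. For literals on the same side, add a new bit $w$ on the other side and let $v(a\to b)=a\cdot\neg w+w\cdot\neg b$. In both cases (1) gives, on BIN,

$$m(v(a\to b))\ge\max\{0,\;m(a)-m(b)\}.\tag{6}$$

On labelings, setting $w=a$ makes the two expressions agree. Put

$$V^e=v(u_{e-1}\to u_e)+\sum_{y\in Y}\big(v(y^e\to u_{e-1})+v(y^e\to\neg u_e)\big)+\sum_jv(c^e_j\to\neg\ell_j^e),$$

$$V=\neg u_0+u_L+\sum_eV^e,$$

$$s(y^e)=\tfrac12\big(1+v(y^e\to u_{e-1})+v(u_{e-1}\to u_e)+v(y^e\to\neg u_e)\big)-y^e .$$

Adding three instances of (6) shows that $s(y^e)$ is nonnegative on BIN. For $0\le j\le n$ let

$$D_j=V+\sum_eU^e+\sum_e\sum_{i\le j}\big(s(\ell_i^e)+s(c_i^e)\big).$$

This is a sum of terms that are nonnegative on BIN.

For $i<j$, let $(\alpha_{ij},\beta_{ij})$ be $(A,1)$ if $\ell_i(z^j)=1$, and $(1,A)$ otherwise. For $1\le j\le n$ define

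$$q^j=-WV-\sum_eU^e+\sum_e\sum_{i<j}\big(\alpha_{ij}\ell_i^e+\beta_{ij}c_i^e\big),\qquad d^j=\sum_e\big(\ell_j^e+c_j^e\big).$$

We call the terms with coefficients $\alpha_{ij},\beta_{ij}$ the *rewards*. Their sum in one copy is less than $W$.

*3. Each of the $2L$ literals of $d^j$ holds at some optimal labeling of $q^j$.* Put $a_j=A(j-1)-U(z^j)$. Then $0\le a_j<W$; for $j=1$ this uses $U(z^1)=0$.

The terms of $U$ that involve only $\ell_1,\dots,\ell_{j-1}$ are determined by those literals. The remaining terms vanish at both $z^j$ and $\bar z^j$. Hence $z^j$ and $\bar z^j$ both minimize $U$ among the labelings that agree with $z^j$ on $\ell_1,\dots,\ell_{j-1}$.

Given a labeling, consider the contribution of copy $e$ to $q^j$, namely its rewards minus $U^e+WV^e$. Note that if some $y^e$ holds, then one of the three terms $v$ in $s(y^e)$ is positive.

- If $V^e=0$, no $y^e$ holds, and the contribution is at most $0$.
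- If $V^e\ge2$, the contribution is less than $-W$.
- If $V^e=1$, then $\ell_i^e$ and $c_i^e$ never hold together, since that would make two terms of $V^e$ positive. If the copy agrees with $z^j$ on $\ell_1,\dots,\ell_{j-1}$, its rewards are at most $A(j-1)$ and $U^e\ge U(z^j)$. Otherwise its rewards are at most $A(j-1)-(A-1)\le a_j$. In both cases the contribution is at most $a_j-W$.

The conditions $u_0=1$, $u_L=0$ and $u_{e-1}\to u_e$ for all $e$ are contradictory, so $V\ge1$. Since $a_j-W<0$, we obtain $\Phi(q^j)\le a_j-W$.

For any chosen $e$, this value is attained as follows:

- set $u_0=\dots=u_{e-1}=1$ and $u_e=\dots=u_L=0$;
- label copy $e$ by $z^j$ or by $\bar z^j$, and set $c_i^e=\neg\ell_i^e$ for $i\le j$;
- label all other copies by $z^0$, and set all other bits $c$ to $0$;
- set each intermediate bit $w$ equal to the premise of its implication.

With $z^j$ the literal $\ell_j^e$ holds, and with $\bar z^j$ the literal $c_j^e$ holds.

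*4. A recursion independent of $L$.* By Step 3, Lemma 3 applies with $r=2L$. Fix an $N$ for which (4) holds, and put

$$\delta_j=\min_{m\in R_N}m(D_j),\qquad S_j=(A+1)(j-1).$$

The labeling with $z^0$ in all copies and all added bits equal to $0$ shows that $\delta_0\le1$.

Consider the functions $LS_j/2-q^j$ and $L(S_j+2)/2-(q^j+d^j)$. Each rewarded literal $y^e$ enters them through a multiple of $\frac12-y^e$. Replace $\frac12-y^e$ by $s(y^e)$ minus half of its three terms $v$. The first function becomes a combination of exactly the terms of $D_{j-1}$, and the second of exactly the terms of $D_j$.

All the coefficients lie in $[1,W]$. Indeed, the rewards have coefficients $1$ or $A$, and the coefficient of a term of $V$ drops from $W$ by at most $(S_j+2)/2\le W-1$. Consequently

$$\Psi_N(q^j)\ge\frac{LS_j}2-W\delta_{j-1},\qquad\Psi_N(q^j+d^j)\le\frac{LS_j}2+L-\delta_j .$$

Together with (4), this yields $\delta_j\le W\delta_{j-1}+1$. Hence $\delta_n\le(W+1)^n$.

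*5. Choice of a copy.* Take $m\in R_N$ with $m(D_n)=\delta_n$, and put $\gamma=(W+1)^n/L$. For some $e$, every term of $D_n$ belonging to copy $e$ has mass in $[0,\gamma]$.

The definition of $s$ gives $|m(\ell_j^e)-\frac12|\le2\gamma$. The first sum in $U^e$ then gives

$$\big|m(\ell_i^e\ell_j^e)-\tfrac12\ell_i(z^j)\big|\le3\gamma\qquad(i<j).$$

By the second sum and (1), the other outward literals and their products have mass in $[0,\gamma]$. Comparing with (5), we see that the restriction of $m$ to copy $e$ tends to $p$ as $L\to\infty$.

Placing $q$ on that copy gives $\Psi^*(q)\ge p(q)$. Since $p$ was an arbitrary growth point, the theorem follows. □

**Corollary 1.** *If* P ≠ NP, *then for every $q$ the minimum of $\Psi^*(q)$ over all admissible relaxations exists and equals $\Phi_{\rm GROW}(q)$.*

**Comparison with the decomposition bound.** We first consider the class singled out in [1], in which the term of each pair of objects is either supermodular or submodular.

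**Theorem 3 (No improvement for two labels).** *If every pairwise term of $q$ is supermodular or submodular, then $\Phi_{\rm GROW}(q)=\Phi_{\rm BIN}(q)$. In particular this holds for every problem with $K=2$. Unless* P = NP, *no admissible relaxation guarantees a bound below $\Phi_{\rm BIN}(q)$ for any such $q$.*

*Proof.* By Statement 1, some optimal point of BIN puts mass $\frac12$ on each of two labels $x^-_t\le x^+_t$ in every object. By the proof of that statement, we may take its pair entries as follows. On a supermodular pair $st$ they are uniform on $(x_s^-,x_t^-)$ and $(x_s^+,x_t^+)$. On a submodular pair they are uniform on $(x_s^-,x_t^+)$ and $(x_s^+,x_t^-)$.

Start from $f(x^-)$ and make one growth step for each object in turn. At the step for $t$, use the labeling that has:

- the label $x_t^+$ in $t$;
- the label $x_s^+$ in each earlier neighbor $s$ joined to $t$ by a supermodular term;
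- the labels of $x^-$ elsewhere.

Consider a pair $st$ with $s$ earlier. The step for $s$ moves mass $\frac12$ from $(x_s^-,x_t^-)$ to $(x_s^+,x_t^-)$. If the pair is supermodular, the step for $t$ moves this mass on to $(x_s^+,x_t^+)$. Otherwise it moves the other half to $(x_s^-,x_t^+)$. No other step affects the pair. So the optimal point is a growth point, and the last claim follows from Theorem 2. □

With more labels, the two bounds differ in order of magnitude.

**Theorem 4 (Two objects).** *Over all problems on two adjacent objects with qualities in $[0,1]$, the largest value of $\Phi_{\rm GROW}-\Phi$ is exactly $K-2$. The largest value of $\Phi_{\rm BIN}-\Phi$ is at least $\lfloor(K-1)^2/2\rfloor$.*

*Proof.* There are at most $2K-2$ steps in (3). After the first step, the box consists of $z^0$ and $z^1$, so $\bar z^2$ is one of these two. After at most two steps, the point is therefore still an average of two labelings and has value at most $\Phi(q)$. Each of the at most $2K-4$ remaining steps adds at most $\frac12$. This proves the upper bound $K-2$.

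Now let $q(a,b)=1$ if $a+b$ is even and $q(a,b)=0$ otherwise. Start at $(1,1)$ and make a step to $(2,2)$, which keeps the value $1$. Then add the remaining $2K-4$ labels one at a time. At each step choose the label of the other object from $\{1,2\}$ so that the sum is even. Each step adds $\frac12$, so the gap $K-2$ is attained.

For the same $q$, all $(K-1)^2$ coefficients $c_{\ell\ell'}$ are $\pm2$. Give every literal mass $\frac12$. If all products have mass $\frac14$, the value is the average of $q$ over the four corners. This average is $1$ for odd $K$ and $\frac12$ for even $K$. Moving each product to the better end of (1) adds $(K-1)^2/2$. □

Thus the linear program $R^2_N$ is strictly tighter than the decomposition bound for every $K\ge3$. By Theorem 2, its worst gap on padded two-object problems is the least possible among admissible relaxations, unless P = NP.

**Weaker partial optimality.** The constant $\frac12$ in the median rule cannot be increased in Theorem 2. Let $R'$ be the Sherali–Adams relaxation [15] with local distributions on $r\ge2$ objects, and let $0<\lambda<1$. An optimal point of the Minkowski combination $(1-\lambda)R'+\lambda\,\mathrm{BIN}$ is a combination of optimal points of $R'$ and BIN. So a literal of mass above $1-\lambda/2$ has mass above $\frac12$ at an optimum of BIN, and it holds at some optimal labeling. Yet on problems with at most $r$ objects, the gap of this relaxation is only $\lambda$ times that of BIN.

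Even the usual persistency, however, cannot be combined with exactness on two objects. This explains why neither of the relaxations compared in [1] has both properties.

**Statement 2.** *Let $K\ge3$ and $\mathrm{MARG}(G_N)\subseteq R_N\subseteq\mathrm{LOCAL2}(G_N)$. Suppose that $\Psi_N$ can be computed exactly in polynomial time. Suppose also that every literal of mass $1$ at an optimal point holds at some optimal labeling. Then* P = NP.

*Proof.* Consider a 3-CNF formula with a distinguished variable $w$, known to be satisfiable with $w=0$. Deciding whether it is satisfiable with $w=1$ is NP-hard. To see this, add $\neg w$ to every clause of an arbitrary formula and split long clauses in the standard way.

Put the variables on one side of $G_N$ and the clauses on the other. Let the label of a clause select one of its literals, and let $V$ count the selected literals that are false. Take $q=w-2V$. Then $\Phi(q)\ge0$. Also $\Psi_N(q)\le1$, because $V$ is nonnegative on LOCAL2.

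If the formula is satisfiable with $w=1$, then $\Psi_N(q)=1$. Conversely, if $\Psi_N(q)=1$, then an optimal point has $m(w)=1$. So some optimal labeling has $w=1$. Its quality is nonnegative, and hence it has $V=0$. □

**Conclusion.** Assuming P ≠ NP, the growth bound is, problem by problem, the best that can be guaranteed by a polynomial convex tightening of the supermodular decomposition that keeps the median rule. For two labels, and for any mixture of super- and submodular terms, the bound of [1] is already optimal. For three or more labels it can be improved, and on two objects the optimal worst gap is linear in $K$ instead of quadratic.

The relaxation attaining the growth bound in Theorem 1 depends on the number of objects in the problem. We have not determined whether, for $K\ge3$, a single admissible relaxation attains it for all problems at once.

**References**

[1] *Shekhovtsov A.* Supermodular decomposition of structural labeling problem // Control Systems and Machines. Kiev, 2005.

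[2] *Nemhauser G., Trotter L.* Vertex packings: structural properties and algorithms // Math. Programming. 1975. Vol. 8.

[3] *Hammer P., Hansen P., Simeone B.* Roof duality, complementation and persistency in quadratic 0–1 optimization // Math. Programming. 1984. Vol. 28.

[4] *Kohli P., Shekhovtsov A., Rother C., Kolmogorov V., Torr P.* On partial optimality in multi-label MRFs // ICML. 2008.

[5] *Shekhovtsov A., Kolmogorov V., Kohli P., Hlaváč V., Rother C., Torr P.* LP-relaxation of binarized energy minimization: Research Report CTU–CMP–2007–27. Czech Technical University, 2008.

[6] *Kolmogorov V.* Generalized roof duality and bisubmodular functions // Discrete Applied Mathematics. 2012. arXiv:1005.2305.

[7] *Windheuser T., Ishikawa H., Cremers D.* Generalized roof duality for multi-label optimization: optimal lower bounds and persistency // ECCV. 2012.

[8] *Rodríguez-Heck E., Stickler K., Walter M., Weltge S.* Persistency of linear programming relaxations for the stable set problem. arXiv:1911.01478.

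[9] *Shekhovtsov A.* Maximum persistency in energy minimization // CVPR. 2014. arXiv:1404.3653.

[10] *Swoboda P., Shekhovtsov A., Kappes J., Schnörr C., Savchynskyy B.* Partial optimality by pruning for MAP-inference with general graphical models // IEEE Trans. PAMI. 2016. arXiv:1410.6641.

[11] *Beigel R., Kummer M., Stephan F.* Approximable sets // Information and Computation. 1995. Vol. 120.

[12] *Ogihara M.* Polynomial-time membership comparable sets // SIAM J. Computing. 1995. Vol. 24.

[13] *Agrawal M., Arvind V.* Quasi-linear truth-table reductions to p-selective sets // Theoretical Computer Science. 1996. Vol. 158.

[14] *Rosenberg I.* Reduction of bivalent maximization to the quadratic case // Cahiers du Centre d'Études de Recherche Opérationnelle. 1975. Vol. 17.

[15] *Sherali H., Adams W.* A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems // SIAM J. Discrete Math. 1990. Vol. 3.
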